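\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Tradeoff Between Memory and Passes\\ for the PCA Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many uses of Principal Component Analysis (PCA) need only the mapping from an example to its $k$ scores. With feature hashing, such a mapping can be computed in memory that barely depends on the number of examples or features. We determine how much memory is required. For reconstruction error within a factor $1+\eps$ of optimal and $P$ passes over arbitrary data, the answer is
\[
\frac{k^2}{\eps}+\frac{k^2}{\eps^2P}
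\]
bits, up to logarithmic factors, for every $k$, every small $\eps$ and every $P\ge1$. Our algorithm uses a narrow hash to represent the mapping and a wide hash, processed in pieces, to choose it. It needs no spectral gap. The lower bounds apply to all algorithms and even to nonlinear mappings.
\end{abstract}

\section{Introduction}

PCA replaces each of $n$ examples, the rows of $X\in\R^{n\times p}$, by $k$ scores from which the data can best be reconstructed linearly. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the Gram matrix $K=XX^\top$, the optimal error is $T=\sum_{i>k}\lambda_i$. The scores are usually obtained from a $p\times k$ matrix of loadings, which may be too large to store. Karampatziakis and Mineiro~\cite{KM} observed that a learner needs only a way to compute scores. Their algorithm hashes the features down to $d$ dimensions~\cite{Weinberger} and runs a randomized SVD~\cite{HMT} there, in $O(dk)$ memory.

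How small can the memory be, once the loadings are no longer required? Call a mapping $f:\R^p\to\R^k$ \emph{$\eps$-accurate} if
\[
\min_{B\in\R^{k\times p}}\|X-f(X)B\|_F^2\le(1+\eps)T,
\]
where $f$ is applied to each row. If there is a gap $\gamma=\lambda_k-\lambda_{k+1}>0$, this implies a guarantee of the kind studied in~\cite{KM}: the squared sines of the canonical angles between the scores and the true principal components sum to at most $\eps T/\gamma$.

We show that computing an $\eps$-accurate mapping in $P$ passes takes
\[
\tilde\Theta\left(\frac{k^2}{\eps}+\frac{k^2}{\eps^2P}\right)
\]
bits of memory. Theorem~\ref{thm:upper} gives the algorithm and Theorem~\ref{thm:lower} the matching lower bounds. The first term is the cost of storing the mapping, however it was found. The second is the cost of finding it. Passes and memory can therefore be traded at a fixed product until, at about $1/\eps$ passes, the working memory is essentially the size of the output.

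The result also answers a question raised in~\cite{KM}, whether it is enough to project the data once, upfront. Any method that sees only one random projection of the data needs $\tilde\Omega(k/\eps^2)$ dimensions, whatever it does with them. Our mapping uses only $\tO(k/\eps)$ hashed features, because it consults a second hash during training.

\subsection{Relation to Prior Work}

Producing explicit loadings in one pass takes $\tilde\Theta(pk/\eps)$ memory~\cite{FD,Woodruff}. It follows from~\cite{Sarlos,CW} that an accurate mapping on $O(k/\eps)$ random features exists, but those algorithms find it with memory linear in a dimension of $X$. Cohen et al.~\cite{CEMMP} proved that PCA on $O(k/\eps^2)$ random features is $\eps$-accurate. Combined with Frequent Directions~\cite{FD}, this gives one pass and $O(k^2/\eps^3)$ words. Combined with subspace iteration~\cite{MM}, it gives $\tO(1/\eps)$ passes and $O(k^2/\eps^2)$ words. These are the best earlier memory bounds we know, and we improve each by a factor $1/\eps$, up to logarithms. Dimension-free methods also include the two-sided sketches of size $O(k^2/\eps^4)$ in~\cite{BWZ}, and methods for anomaly scores~\cite{SGW} and kernel PCA~\cite{Ullah} under spectral assumptions.

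The closest lower bounds concern other tasks. Distributed PCA with explicit output needs $\Omega(1/\eps^2)$ bits~\cite{BWZ}, and estimating $T$ needs $\Omega(k^2/\eps^2)$ nonadaptive linear measurements~\cite{LLW}. Rahmani et al.~\cite{RYA} determine the interactive communication cost of estimating a cross-covariance matrix, and our Lemma~\ref{lem:comm} is a subspace analogue of their lower bound. Its engine is an inequality of Hadar et al.~\cite{HLPS}.

Several of our tools are standard. Lemma~\ref{lem:hash} is a form of the stable rank bounds in~\cite{KL,CNW}, Lemma~\ref{lem:ritz} is in the spirit of~\cite{CEMMP}, and Lemma~\ref{lem:power} is a variant of the gap-free analysis in~\cite{MM}. We also use low-rank preconditioning~\cite{GOS} and the telescoping sum of multilevel Monte Carlo~\cite{Giles}.

\section{The Algorithm}

We assume that $X$ has integer entries, and let $N\ge8$ bound $n$, $p$, $1/\eps$, $1/T$ and all $|X_{ij}|$. The notation $\tO$ hides powers of $\log N$, and a word has $\tO(1)$ bits. A pass reads the rows in a fixed arbitrary order, one entry at a time. The final memory state must determine $f$. Logarithms are to base two, $\|\cdot\|$ is the Euclidean or spectral norm, and a scalar added to a matrix denotes that multiple of $I$. We write $s_j(A)$ for the sum of the $j$ largest eigenvalues of $A$. It suffices to find an $O(\eps)$-accurate mapping when $1/\eps\ge8$ is a power of two.

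A \emph{hash matrix} $H$ has $p$ rows, $N^{O(1)}$ columns, and uniform $\pm1$ entries that are $O(\log N)$-wise independent. It is stored as a seed of $O(\log^2N)$ bits. Let $H_m$ be its first $m$ columns, and put $K_m=XH_mH_m^\top X^\top/m$. Define $K'_m$ in the same way from an independent hash matrix $H'$.

Let $d$ be the least power of two above $Ck\log N/\eps$, for a large constant $C$. Given an estimate $\hat T$ of $T$, set
\[
\tau=\eps\hat T/k,\qquad Y=XH_d/\sqrt d,\qquad G=Y^\top Y+\tau .
\]
Thus $\tau$ is the error we can afford on each component, and $G$ is the regularized covariance of the hashed data. The output is $f(x)=W^\top H_d^\top x/\sqrt d$ for some $W\in\R^{d\times k}$. Its scores $YW$ should capture as much of $K$ as possible. To measure this we replace $K$ by $K'_{td}$, where $t$ is roughly $\lambda_k/\tau$. Algorithm~\ref{alg} does so in $O(db)$ words, where $b$ is any power of two with $\eps d\le b\le d$.

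\begin{algorithm}[t]
\caption{The PCA mapping in $O(db)$ words and $\tO(d/b)$ passes}\label{alg}
\begin{algorithmic}[1]
\Function{MapPCA}{$X,k,\eps,b$} \Comment{$H,H',Y,G,M,V$ are never stored}
\State $\hat T\gets$ rank-$k$ residual of $O(k+\log N)$ independently hashed features\label{line:T}
\State $U_G\gets$ orthonormal $d\times k$ basis from $O(\log N)$ steps of subspace iteration on $G$\label{line:U}
\State $\hat\lambda\gets\lambda_k(U_G^\top GU_G)/2$
\State $t\gets$ largest power of two at most $\max\{1,\min\{\hat\lambda/\tau,1/\eps\}\}$\label{line:t}
\State Let $M=Y^\top K'_{td}Y$
\If{$t\ge8$ and $t^2\ge d/b$} \Comment{Few competing directions}
 \State Let $V=G^q\Omega$, with $\Omega$ the first $d/t$ columns of $I_d$ and $q=O(\log N)$
 \State Form $V^\top MV$ and $V^\top GV$, at most $b$ columns at a time
 \State $W\gets V\cdot(\text{top $k$ generalized eigenvectors of this pair})$
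\Else \Comment{Low relative accuracy suffices}
 \State $W\gets$ random Gaussian $d\times k$ matrix
 \State Repeat $O(t\log N)$ times: $W\gets$ orthonormal basis of $G^{-1}MW+\tau W$
\EndIf
\State \Return $W$ and the seed of $H$
\EndFunction
\end{algorithmic}
\end{algorithm}

One pass multiplies $G$ by a stored matrix with at most $b$ columns. To multiply $M$ by $j\le b$ columns, split the columns of $XH'_{td}/\sqrt{td}$ into groups $Z$ of at most $\lfloor db/j\rfloor$ columns. Then $M$ is the sum of the matrices $(Y^\top Z)(Z^\top Y)$, each of which is applied in two passes. Hence
\begin{equation}\label{eq:cost}
\text{applying $M$ to $j\le b$ columns takes $O(1+tj/b)$ passes and $O(db)$ words.}
\end{equation}
Every pass computes a sum over examples, so it is data parallel.

\subsection{Analysis}

Only about $d/t$ directions have enough variance to compete for the top $k$ places. Ranking them to within $\tau$ takes $td$ hashed features. The product is $d^2$ whatever the value of $t$, and these $d^2$ numbers can be processed $db$ at a time. If a square matrix indexed by the competitors fits in memory, we compute it without storing the competitors themselves. Otherwise $t$ is small, and iteration converges within the same number of passes. A separate one-pass variant covers the smallest values of $P$.

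\begin{thm}[Memory and Passes]\label{thm:upper}
For all $k$, $\eps\in(0,1)$ and $P\ge1$, there is a polynomial time algorithm that makes at most $P$ passes, uses
\[
\tO\left(\frac{k^2}{\eps}+\frac{k^2}{\eps^2P}\right)
\]
bits of memory including its random seeds, and with probability at least $0.9$ returns an $\eps$-accurate linear mapping described by $\tO(k^2/\eps)$ bits.
\end{thm}

The rest of this section is the proof. We work in exact arithmetic and treat rounding at the end. We begin with three tools.

\begin{lem}[Hashing]\label{lem:hash}
Let $B$ be a fixed matrix with $p$ rows, $\|B\|\le1$ and $\|B\|_F^2\le s$, and let $m\ge s+\log N$. With probability at least $1-10^{-3}/N$,
\[
\|B^\top(H_mH_m^\top/m-I)B\|=O\big(\sqrt{(s+\log N)/m}\big).
\]
\end{lem}
\begin{proof}
Call this matrix $E$. For independent signs, the covariance bound for subgaussian vectors (\cite{KL}; see also~\cite[Section 9.2]{Vershynin}) gives $\|E\|=O(\sqrt{(s+u)/m}+(s+u)/m)$ with probability $1-2e^{-u}$, for every $u\ge1$. Take an even $\ell=\Theta(\log N)$. Since $E$ has rank at most $N$, integration gives $\mathbb E\tr E^\ell\le N\cdot O((s+\log N)/m)^{\ell/2}$. The trace is a polynomial of degree $2\ell$ in the signs, so this also holds under $2\ell$-wise independence. Apply Markov's inequality.
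\end{proof}

\begin{lem}[Relative Perturbation]\label{lem:ritz}
Let $A\succeq0$ and $\pm(\hat A-A)\preceq\rho(A+\mu)$, with $\rho\le1/2$ and $\mu\ge0$. If $U$ has $k$ orthonormal columns and $\tr U^\top\hat AU\ge s_k(\hat A)-\Delta$, then
\[
\tr U^\top AU\ge s_k(A)-4\rho\,\big(s_{2k}(A)-s_k(A)+k\mu\big)-2\Delta .
\]
\end{lem}
\begin{proof}
Let $U_*$ hold $k$ top eigenvectors of $A$. Inside the sum of the ranges of $U$ and $U_*$, let $E$ and $E_*$ be orthonormal bases for the respective orthogonal complements. They have equally many columns, at most $k$. For every symmetric $B$,
\[
\tr E^\top BE-\tr E_*^\top BE_*=\tr U_*^\top BU_*-\tr U^\top BU .
\]
With $B=A+\mu$ and $\hat B=\hat A+\mu$ we obtain
\[
(1-\rho)\tr E^\top BE\le\tr E^\top\hat BE\le\tr E_*^\top\hat BE_*+\Delta\le(1+\rho)\tr E_*^\top BE_*+\Delta .
\]
Hence $s_k(A)-\tr U^\top AU\le4\rho\tr E_*^\top BE_*+2\Delta$. As $E_*$ is orthogonal to $U_*$, the last trace is at most $s_{2k}(A)-s_k(A)+k\mu$.
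\end{proof}

\begin{lem}[Subspace Iteration]\label{lem:power}
Let $B$ be a symmetric $d\times d$ matrix with eigenvalues $\beta_1\ge\beta_2\ge\cdots$ in $[N^{-O(1)},N^{O(1)}]$, and let $1/(2N)\le\delta\le1/2$. Start from the range of $J\Gamma$, where $\Gamma$ is a $d\times k$ Gaussian matrix and $J$ is fixed with condition number $N^{O(1)}$. With probability $0.99$, after $O(\delta^{-1}\log N)$ multiplications by $B$, an orthonormal basis $U$ of the resulting subspace satisfies
\[
\lambda_i(U^\top BU)\ge\beta_i-3\delta\beta_k\quad(i\le k),\qquad
\|(I-UU^\top)B(I-UU^\top)\|\le2\beta_k .
\]
This remains true if each step perturbs the subspace by an angle $N^{-c}$, for a large constant $c$.
\end{lem}
\begin{proof}
Work in the eigenbasis of $B$. A $k\times k$ Gaussian matrix has least singular value $\Omega(k^{-1/2})$ with probability $0.995$. So with probability $0.99$ the initial subspace is the range of $\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$ with $\|F\|\le N^{O(1)}$. A step multiplies $F_{ji}$, for $i\le k<j$, by $\beta_j/\beta_i\le1$. Thus $F$ stays polynomially bounded, each perturbation changes it by $N^{O(1)-c}$, and later steps do not amplify these changes.

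At the end, $F_{ji}$ is below any desired inverse power of $N$ whenever $\beta_i>(1+\delta)\beta_k$ or $\beta_j<(1-\delta)\beta_k$. Up to such errors, the subspace contains every eigenvector with eigenvalue above $(1+\delta)\beta_k$ and is orthogonal to those with eigenvalue below $(1-\delta)\beta_k$. The first property gives the norm bound, and the eigenvalue bound when $\beta_i>(1+\delta)\beta_k$. The second gives the eigenvalue bound for the other $i$.
\end{proof}

\paragraph{Finding the scale.}
Let $K^\circ$ be the hashed Gram matrix used in line~\ref{line:T}, so that $\hat T=\tr K^\circ-s_k(K^\circ)$. One pass and $\tO(k^2)$ words suffice to compute this from the corresponding covariance matrix. For $\nu>0$, the matrix $B=X^\top(K+\nu)^{-1/2}$ satisfies $\|B\|\le1$ and $\|B\|_F^2\le k+T/\nu$. Lemma~\ref{lem:hash} with $\nu=T/k$ gives $\pm(K^\circ-K)\preceq(K+\nu)/101\preceq(K^\circ+\nu)/100$.

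Let $T^\circ$ be the trace of $K^\circ$ on the complement of the top $k$ eigenvectors of $K$. It has mean $T$ and, with $m$ features, variance at most $2T^2/m$. So $|T^\circ-T|\le T/10$ with probability $0.99$. Lemma~\ref{lem:ritz} with $A=K^\circ$ and $\hat A=K$ gives $\hat T\le T^\circ\le\hat T+0.04(\hat T+T)$. Therefore $T/2\le\hat T\le2T$, and we condition on this value of $\hat T$.

For each power of two $1\le a\le1/\eps$ we have $k+T/(a\tau)+\log N\le4d/(Ca)$. Apply Lemma~\ref{lem:hash} with $\nu=a\tau$. For large $C$, with probability $0.99$, all such $a$ satisfy
\begin{equation}\label{eq:three}
\pm(K_{d/a}-K)\preceq\frac{K+a\tau}{100},\quad
\pm(K_d-K)\preceq\frac{K+a\tau}{100\sqrt a},\quad
\pm(K'_{ad}-K)\preceq\frac{K+a\tau}{100a}.
\end{equation}
In particular, $\lambda_k(G)$ is within one percent of $\lambda_k+\tau$. Lemma~\ref{lem:power} with $\delta=1/12$ then gives $(\lambda_k+\tau)/4\le\hat\lambda\le\lambda_k+\tau$. Put $\mu=t\tau$. By line~\ref{line:t},
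\begin{equation}\label{eq:mu}
\mu\le\lambda_k+\tau,\qquad\text{and either $t=1/\eps$ or $\lambda_k+\tau\le8\mu$.}
\end{equation}
In both cases $s_{2k}(K)-s_k(K)\le\min\{T,k\lambda_k\}\le8k\mu$.

\paragraph{A criterion for accuracy.}
For a matrix $V$ with $d$ rows and at least $k$ columns, all linearly independent, define
\[
Q=YV(V^\top GV)^{-1/2},\qquad A=Q^\top KQ .
\]
Then $\|Q\|\le1$. Let $\Pi$ project onto the range of $G^{1/2}V$, and let $\Pi_+$ project onto the eigenvectors of $G$ with eigenvalue at least $\mu/2$. The next lemma shows that these eigenvectors span an accurate solution, although the narrow hash may rank them wrongly.

\begin{lem}[Accuracy]\label{lem:acc}
Assume \eqref{eq:three} and \eqref{eq:mu}. Suppose that
\begin{enumerate}
\item[(i)] $\|(I-\Pi)\Pi_+\|\le N^{-8}$;
\item[(ii)] $\pm(\hat A-A)\preceq(A+\mu)/(2t)$;
\item[(iii)] $U$ has $k$ orthonormal columns and $\tr U^\top\hat AU\ge s_k(\hat A)-O(k\tau)$.
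\end{enumerate}
Then $W=V(V^\top GV)^{-1/2}U$, or any other basis of its range, gives an $O(\eps)$-accurate mapping.
\end{lem}
\begin{proof}
Let $u_i$ be orthonormal eigenvectors of $K$. The matrices $A$ and $K^{1/2}QQ^\top K^{1/2}$ have the same nonzero eigenvalues, so
\[
s_k(A)\ge\sum_{i\le k}\lambda_i\,u_i^\top QQ^\top u_i .
\]
We have $QQ^\top=YG^{-1/2}\Pi G^{-1/2}Y^\top$, and (i) gives $\Pi\succeq\Pi_+-2N^{-8}$. Let $R$ project onto the eigenvectors of $K_d=YY^\top$ with eigenvalue below $\mu/2-\tau$. The SVD of $Y$ then shows that
\[
I-QQ^\top\preceq\tau(K_d+\tau)^{-1}+R+2N^{-8}.
\]
Fix $i\le k$. We bound the contribution of each term to $\lambda_iu_i^\top(I-QQ^\top)u_i$. The first is at most $\tau/0.99$, because $K_d+\tau\succeq0.99(K+\tau)$. The third is at most $\tau$, because $\lambda_1\le N^4$ and $\tau\ge1/(2N^3)$.

If $R\ne0$ then $t\ge4$, so $\lambda_i\ge\mu-\tau\ge3\mu/4$. On the range of $R$, the eigenvalues of $K_d$ are at most $\lambda_i/2$. The middle inequality of \eqref{eq:three}, with $a=t$, gives $\|R(K+\mu)R\|\le2\mu$, and then
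\[
\frac{\lambda_i}{2}\|Ru_i\|\le\|R(K_d-\lambda_i)u_i\|=\|R(K_d-K)u_i\|
\le\frac{\sqrt{2\mu}\sqrt{\lambda_i+\mu}}{100\sqrt t}\le\frac{\sqrt{6\tau\lambda_i}}{100}.
\]
So the second contribution is $\lambda_i\|Ru_i\|^2\le\tau/100$. Altogether $s_k(A)\ge s_k(K)-3k\tau$.

Since $\lambda_i(A)\le\lambda_i$ for all $i$, we have $s_{2k}(A)-s_k(A)\le8k\mu$. Lemma~\ref{lem:ritz} with $\rho=1/(2t)$ now gives $\tr U^\top AU\ge s_k(K)-O(k\tau)$. The scores $YW=QU$ have spectral norm at most one, so the projector onto their range dominates $QUU^\top Q^\top$. The reconstruction error is therefore at most $\tr K-\tr U^\top AU\le T+O(k\tau)$, and $k\tau\le2\eps T$.
\end{proof}

Both branches of Algorithm~\ref{alg} use $\hat A=Q^\top K'_{td}Q$. It satisfies (ii) by the last inequality of \eqref{eq:three}.

\paragraph{The first branch.}
Condition (iii) holds by construction, so we check (i). Let $\Pi_1$ project onto the eigenvectors of $G$ with eigenvalue at least $\mu/4$. As $t\ge8$, these have eigenvalue at least $\mu/8$ in $Y^\top Y$. So any $v$ in the range of $\Pi_1$ equals $Y^\top u$ for some $u$ with $\mu\|u\|^2\le8\|v\|^2$. By \eqref{eq:three}, $K_{d/t}+\mu\succeq0.98(K_d+\mu)$. Since $K_{d/t}=tY\Omega\Omega^\top Y^\top$,
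\begin{equation}\label{eq:start}
t\|\Omega^\top v\|^2=u^\top K_{d/t}u\ge0.98\|v\|^2-0.02\mu\|u\|^2\ge\|v\|^2/2 .
\end{equation}
Thus $\Pi_1\Omega$ maps onto the range of $\Pi_1$, with a right inverse of norm at most $\sqrt{2t}$.

Given a unit vector $v$ in the range of $\Pi_+$, choose $z$ with $\Pi_1\Omega z=G^{-q-1/2}v$ and $\|z\|\le\sqrt{2t}\,(\mu/2)^{-q-1/2}$. Then
\[
\|G^{1/2}Vz-v\|=\|G^{q+1/2}(I-\Pi_1)\Omega z\|\le(\mu/4)^{q+1/2}\|z\|\le\sqrt t\,2^{-q}.
\]
This proves (i) for a suitable $q=O(\log N)$.

Put $r=d/t$ and $j=\min\{r,b\}$. The two stored matrices are $\Omega^\top G^qMG^q\Omega$ and $\Omega^\top G^{2q+1}\Omega$, each with $r^2\le db$ entries. We compute them $j$ columns at a time, multiplying from right to left. By \eqref{eq:cost}, and since $r/j\le d/b$ and $rt=d$, the number of passes is
\[
(r/j)\cdot O(q+tj/b)=O(qd/b).
\]
Another $q$ passes produce $W$.

\paragraph{The second branch.}
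Here $t^2=O(d/b)$ and $t<1/\eps$, so $\lambda_k+\tau\le8\mu$. Take $V=I$, which makes (i) trivial. In the coordinates $G^{1/2}W$, the loop is subspace iteration on $\hat A+\tau$. By \eqref{eq:three}, the $k$-th eigenvalue of this matrix is at most $10\mu$. Lemma~\ref{lem:power} with $\delta=1/(2t)$ and $J=G^{1/2}$ gives (iii), with error at most $15k\tau$.

It remains to apply $G^{-1}$ without storing $G$. Let $\Pi_G=U_GU_G^\top$. Lemma~\ref{lem:power}, applied to line~\ref{line:U}, gives $\|(I-\Pi_G)G(I-\Pi_G)\|\le2\lambda_k(G)\le17\mu$. Put $L=2\Pi_GG\Pi_G+34\mu$. Two uses of $\|x+y\|_G^2\le2\|x\|_G^2+2\|y\|_G^2$, where $\|x\|_G^2=x^\top Gx$, show that
\[
G\preceq L\preceq4G+102\mu\preceq106\,t\,G .
\]
We can apply $L^{-1}$ using only $U_G$ and $U_G^\top GU_G$. To solve $Gx=y$, iterate $x\gets x+L^{-1}(y-Gx)$. Each step takes one pass and contracts the error in $\|\cdot\|_G$ by a factor $1-1/(106t)$. So $\tO(t)$ passes solve $k$ systems to full word precision. By \eqref{eq:cost}, a product with $M$ takes $O(t)$ passes. The whole loop takes $\tO(t^2)=\tO(d/b)$ passes.

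\subsection{A Single Pass}

With $\tO(d^2)$ words we can store $Y^\top Y$. The difficulty is that $t$ and $V$ are known only after the data has gone, so we record every scale at once. Let $\ell$ be a large constant multiple of $\log(1/\eps)$. For each power of two $1\le a\le1/\eps$, put $D_a=ad\ell^2$ and store
\[
(XH'_{D_a})^\top(XH_{d/a}).
\]
Each of these matrices has $d^2\ell^2$ entries. We compute $\hat T$ in the same pass.

Afterwards, set $\hat\lambda=\lambda_k(G)/2$ and choose $t$ as in line~\ref{line:t}, so that \eqref{eq:mu} holds. Let $V$ hold the eigenvectors of $G$ with eigenvalue at least $\mu/3$, which gives (i). There are at least $k$ of them, since $\lambda_k(G)\ge0.99\mu$. There are at most $8d/t$, trivially if $t<8$ and by \eqref{eq:start} otherwise.

Put $Q_1=Q$, and $Q_a=K_{d/a}(K_{d/a}+a\tau)^{-1}Q$ for $a=2,4,\dots,t$. Writing $Y_a=XH_{d/a}/\sqrt{d/a}$, we have $Q_a=Y_a(Y_a^\top Y_a+a\tau)^{-1}Y_a^\top Q$ for these $a$. So both $Q_a$ and $Q_{2a}$ equal $XH_{d/a}$ times a matrix computable from $Y^\top Y$. The stored matrices therefore determine
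\[
\hat A=Q_t^\top K'_{D_t}Q_t+\sum_{a<t}\left(Q_a^\top K'_{D_a}Q_a-Q_{2a}^\top K'_{D_a}Q_{2a}\right),
\]
where the sum is over powers of two. With $K$ in place of each $K'_{D_a}$, this telescopes to $A$.

To check (ii), fix a unit vector $x$. Put $w^2=x^\top(A+\mu)x$, $y_a=X^\top Q_ax$ and $E_a=H'_{D_a}{H'_{D_a}}^{\!\top}/D_a-I$. Then
\begin{equation}\label{eq:tele}
x^\top(\hat A-A)x=y_t^\top E_ty_t+\sum_{a<t}(y_a-y_{2a})^\top E_a(y_a+y_{2a}).
\end{equation}
We have $\|y_1\|\le w$, and the first inequality of \eqref{eq:three} gives
\[
\|y_a-y_1\|\le a\tau\,\|K^{1/2}(K_{d/a}+a\tau)^{-1}\|\le\sqrt{2a\tau}\le w\sqrt{2a/t}.
\]
Hence $\|y_a\|\le3w$ and $\|y_a-y_{2a}\|\le4w\sqrt{a/t}$. As $x$ varies, the vectors multiplying $E_a$ stay in a subspace of dimension at most $16d/t$ that is independent of $H'$. By Lemma~\ref{lem:hash}, with probability $0.999$, each $E_a$ compressed to its subspace has norm $O(1/(\ell\sqrt{at}))$. So each of the $1+\log t$ terms of \eqref{eq:tele} is $O(w^2/(\ell t))$ in absolute value. By the choice of $\ell$ they total at most $w^2/(100t)$, which proves (ii). The top $k$ eigenvectors of $\hat A$ satisfy (iii).

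\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg} makes at most $\Lambda d/b$ passes, for some $\Lambda=\tO(1)$. If $P\ge\Lambda$, let $d/b$ be the largest power of two at most $\min\{P/\Lambda,1/\eps\}$. The memory is then $O(d^2\eps+d^2\Lambda/P)$ words. If $P<\Lambda$, the single pass variant uses $\tO(d^2)=\tO(d^2/P)$ words. The output has $dk$ entries and a seed. The failure probabilities above sum to less than $0.1$, and Lemma~\ref{lem:acc} gives accuracy.

Finally, consider rounding. Since $G\succeq\tau$ and $q=O(\log N)$, every matrix that we invert has norm and inverse norm $2^{O(\log^2N)}$. With words of $\tO(1)$ bits, each product and linear solve can therefore be computed to error $2^{-c\log^2N}$ for any constant $c$. Each stored symmetric matrix can be diagonalized with that backward error, in memory proportional to its size. There are only two kinds of long iteration: the solver for $G$ is a contraction, and Lemma~\ref{lem:power} allows perturbations. In the single pass variant, the margins between $\mu/4$, $\mu/3$ and $\mu/2$ preserve both (i) and the bounds on the number of columns, by the Davis--Kahan and Weyl inequalities. The slack in (i)--(iii) absorbs the remaining errors.
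\end{proof}

\section{Lower Bounds}

We now allow arbitrary computation and arbitrary, possibly nonlinear, mappings. The algorithm and the mapping may also share an unlimited random string at no charge. The idea is to hide a subspace in a weak correlation between two sets of examples, so that accurate scores on one set reveal it. The subspace carries about $k^2$ bits of information, and at correlation $\rho$ each of them costs $1/\rho^2$ bits of communication. Finding the mapping corresponds to $\rho\approx\eps$, and storing it to $\rho\approx\sqrt\eps$.

\begin{thm}[Optimality]\label{thm:lower}
There are constants $c,\eps_0>0$ such that the following holds for all $k\ge1$ and $\eps\le\eps_0$, once $N$ exceeds a fixed polynomial in $k/\eps$. Suppose that on every input an algorithm returns an $\eps$-accurate mapping with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If it makes $P$ passes with $S$ bits of memory, then $S\ge ck^2/(\eps^2P)$.
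\item[(b)] If the mapping is described by $S$ bits, then $S\ge ck^2/\eps$.
\item[(c)] If it sees the data only through $XH$, where $H$ is independent of $X$ and has $d$ columns of integers bounded by $N$, then $d\ge ck/(\eps^2\log N)$.
\end{enumerate}
\end{thm}

The final memory state describes the mapping, so (a) and (b) together match Theorem~\ref{thm:upper}.

We use the following result of Hadar et al.~\cite[Eq.~(10); Theorems 4 and 5]{HLPS}. Let Alice and Bob hold the two coordinates of a sequence of independent pairs of standard Gaussians with correlation $\rho$. Suppose they exchange at most $L$ bits, in any number of rounds. If $\mathbb P_\rho$ is the joint law of the transcript and one party's input, then the relative entropy in bits satisfies
\begin{equation}\label{eq:hlps}
\mathrm{KL}(\mathbb P_\rho\,\|\,\mathbb P_0)\le\rho^2L .
\end{equation}

Let $m=C_0k$ for a large integer constant $C_0$. Let $Z\in\R^{k\times p}$ and $\Gamma\in\R^{m\times p}$ be standard Gaussian matrices, and let $\Theta\in\R^{m\times k}$ be uniformly random with orthonormal columns, all independent. Define a \emph{block} of examples by
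\[
V=\rho\,\Theta Z+(I-\rho^2\Theta\Theta^\top)^{1/2}\Gamma .
\]

\begin{lem}[Hidden Subspace]\label{lem:comm}
Suppose Alice holds $Z$, Bob holds $V$, and they exchange at most $L$ bits. If with probability at least $1/5$ Bob outputs an orthogonal projector $R$ of rank at most $k$ with $\|(I-R)\Theta\|_F^2\le k/2$, then $L\ge k^2/\rho^2$.
\end{lem}
\begin{proof}
Condition on $\Theta$, the protocol's random bits, and $(I-\Theta\Theta^\top)V$. Their joint law does not depend on $\rho$. What remains is a protocol on $Z$ and $\Theta^\top V$, whose entries form independent Gaussian pairs with correlation $\rho$. By \eqref{eq:hlps} and the chain rule, the joint law of $\Theta$ and Bob's view has relative entropy at most $\rho^2L$ with respect to its law at $\rho=0$.

At $\rho=0$, Bob's output is independent of $\Theta$. For fixed $R$, the function $\|R\Theta\|_F$ is $1$-Lipschitz in $\Theta$, with mean at most $\sqrt{k/C_0}$. By concentration on the special orthogonal group~\cite[Section 5.2]{Vershynin}, it exceeds its mean by $u$ with probability at most $2e^{-\Omega(mu^2)}$. Success requires $\|R\Theta\|_F\ge\sqrt{k/2}$, which has probability at most $2^{-10k^2}$ for large $C_0$. The data processing inequality for the event of success gives $\rho^2L\ge\frac15\cdot10k^2-1\ge k^2$.
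\end{proof}

Given the hidden subspaces, both hard inputs will have independent $\mathcal N(0,\Sigma)$ columns, with
\begin{equation}\label{eq:spike}
I/2\preceq\Sigma\preceq I+\gamma\Phi\Phi^\top,\qquad\Sigma\Phi=(1+\gamma)\Phi .
\end{equation}
Here $\Phi\in\R^{n\times k}$ has orthonormal columns, $0<\gamma\le n$, and $n=\mathrm{poly}(k/\eps)$. Take $p=\mathrm{poly}(n/\eps)$, multiply the entries by a factor $\mathrm{poly}(n/\eps)$, and round them to integers. Each party can do this on its own rows. By Chebyshev's inequality, with probability $0.99$ the result is a valid input whose Gram matrix, after rescaling, satisfies $\|K-\Sigma\|\le\eps/4$.

On this event $T\le n(1+\eps/4)$ in the rescaled units. If $f$ is $\eps$-accurate and $R$ projects onto the range of $f(X)$, then $\tr RK\ge s_k(K)-\eps T$. Hence
\[
k+\gamma\|R\Phi\|_F^2\ge\tr R\Sigma\ge k(1+\gamma)-k\eps/2-\eps T\ge k(1+\gamma)-2\eps n,
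\]
and therefore
\begin{equation}\label{eq:close}
\min_B\|\Phi-f(X)B\|_F^2\le2\eps n/\gamma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eps_0=1/(64C_0)$.

(a) Let $\rho=16C_0\eps$, and let $X$ consist of the rows of $Z$ followed by those of $V$. Then $n\le2m$, and \eqref{eq:spike} holds with
\[
\Sigma=\begin{bmatrix}I&\rho\Theta^\top\\ \rho\Theta&I\end{bmatrix},\qquad
\Phi=\frac1{\sqrt2}\begin{bmatrix}I\\ \Theta\end{bmatrix},\qquad\gamma=\rho .
\]
Alice and Bob simulate the algorithm by exchanging its memory state, using at most $2PS$ bits. Bob then applies $f$ to his own rows and outputs the projector $R$ onto the range of their scores. Restricting \eqref{eq:close} to these rows gives $\|(I-R)\Theta\|_F^2\le8\eps m/\rho=k/2$, with probability at least $0.65$. By Lemma~\ref{lem:comm}, $2PS\ge k^2/\rho^2$.

(b) Let $\rho^2=16C_0\eps$, and suppose for contradiction that $S<k^2/\rho^2$. Let $X$ consist of $J=\lceil50k^2/\rho^2\rceil$ blocks $V_1,\dots,V_J$. They share one matrix $Z$, which is not part of the data, and have independent $\Theta_j$ and $\Gamma_j$. Let $\Phi$ stack the matrices $\Theta_j/\sqrt J$. Then $n=Jm$ and
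\[
\Sigma=I+\rho^2J\,\Phi\Phi^\top-\rho^2\,\mathrm{diag}(\Theta_1\Theta_1^\top,\dots,\Theta_J\Theta_J^\top).
\]
The block diagonal projector fixes $\Phi$, so \eqref{eq:spike} holds with $\gamma=\rho^2(J-1)$. Let $R_j$ project onto the range of the scores of block $j$. By \eqref{eq:close}, with probability at least $0.65$,
\[
\frac1J\sum_j\|(I-R_j)\Theta_j\|_F^2\le\frac{4\eps m}{\rho^2}=\frac k4 .
\]
So a uniformly random $j$ satisfies $\|(I-R_j)\Theta_j\|_F^2\le k/2$ with probability at least $0.32$.

We next show that $f$ does almost as well on a fresh block. Let $\sigma$ be the description of $f$ and $\omega$ the random string. The pairs $(\Theta_j,V_j)$ are independent given $(Z,\omega)$, so their mutual informations with $\sigma$ satisfy
\[
\sum_jI(\sigma;\Theta_j,V_j\mid Z,\omega)\le S .
\]
Replace the randomly chosen pair by a fresh pair generated from the same $Z$. By Pinsker's and Jensen's inequalities, its joint law with $(Z,\omega,\sigma)$ changes by at most $\sqrt{S/(2J)}\le0.1$ in total variation.

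This gives a protocol for Lemma~\ref{lem:comm}. Alice generates the $J$ blocks from $Z$, runs the algorithm, and sends $\sigma$. Bob applies $f$ to his own block and succeeds with probability at least $0.22$. Hence $S\ge k^2/\rho^2$, a contradiction.

(c) Use the input from (a). Alice sends her $k$ projected rows, which takes $O(kd\log N)$ bits. Bob then knows $XH$, computes $f$, and finishes as in (a).
\end{proof}

\section{Conclusion}

We determined the memory needed for the PCA mapping, up to logarithmic factors, as a function of the rank, the accuracy and the number of passes. The representation proposed in~\cite{KM}, a hash followed by a small matrix, has essentially optimal size among all mappings, provided that the matrix is trained with a second hash. Communication between two workers is settled as well. Our single pass summary is a sum over examples and takes $\tO(k^2/\eps^2)$ bits, while the proof of Theorem~\ref{thm:lower}(a) shows that $\Omega(k^2/\eps^2)$ bits are needed with any amount of interaction.

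We have not optimized the logarithmic factors or the running time, and our hash matrices, unlike those of~\cite{KM}, are dense. The pass lower bound also relies on the order of the examples. We leave the corresponding tradeoff for randomly ordered data open.

\end{document}
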